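# Nonlinear Networks and Principal Component Analysis: No Spurious Local Minima for Gaussian Data and Codes below Unit Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We study the mean square error E of a network with a narrow hidden layer when both encoder and decoder may be arbitrary nonlinear maps. The data are Gaussian, the hidden code is required to be standard normal, and the code reaches the decoder through Gaussian noise with signal-to-noise ratio ν. We show that at every local minimum of E in function space, the nonlinear part of the decoder has mean Hermite degree at most 1 + ν. Hence, for ν < 1, every local minimum is linear, is global, and performs principal component analysis. This holds in all dimensions and for every nonsingular covariance. The constant 1 is exact: for each ν > 1, principal component analysis ceases to be a local minimum if the relevant eigenvalue gap is small. The proof gives an explicit descent step, which magnifies the decoder around a random point.*

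**Keywords**—Auto-association, Nonlinear principal components, Local minima, Optimal transport.

## 1. INTRODUCTION

A network that must reproduce its targets through a narrow layer has to find a compressed description of them. For linear units, Baldi and Hornik (1989) determined which description is found: the only local minimum of the quadratic error is a projection onto principal components. Their motivation was the behavior of nonlinear networks, for which two questions remained. When does nonlinearity improve on principal components? And when does the absence of spurious local minima survive it?

Much of the later theory keeps the network linear. It covers deep networks (Kawaguchi, 2016) and variational autoencoders (Lucas, Tucker, Grosse, & Norouzi, 2019). In finite networks on finite samples, even slight nonlinearities can create bad local minima (Yun, Sra, & Jadbabaie, 2019).

Other results keep one half of the network linear. With a linear decoder, nonlinear hidden units cannot beat principal components (Bourlard & Kamp, 1988). Shevchenko, Kögler, Hassani, and Mondelli (2023) found the optimal networks of this kind for white Gaussian data and proved that gradient methods reach them. With a linear encoder, Grover and Ermon (2019) recovered principal components in the limit of infinite noise.

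When both halves are nonlinear, as proposed by Kramer (1991), less is known. For the related problem of principal curves in the plane, the critical points are saddles (Duchamp & Stuetzle, 1996). We know of no earlier theorem that identifies principal components as the only local minima when encoder and decoder both range over nonlinear maps. We prove such a theorem for Gaussian data, and find the exact noise level at which it stops being true.

Two conventions make the question meaningful. First, the hidden units have finite precision, modeled by additive noise. Otherwise one real number could store the entire input. Second, the code is required to be standard normal, as in adversarial and Wasserstein autoencoders (Makhzani, Shlens, Jaitly, Goodfellow, & Frey, 2015; Tolstikhin, Bousquet, Gelly, & Schölkopf, 2018). For a linear encoder this only says that the hidden units are whitened. For a nonlinear encoder it is a real restriction, to which we return in Section 2. It still allows folded, spiraling and discontinuous codes.

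Throughout, primes denote transposes, $\mathbb E$ denotes expectation, and $\gamma_k$ is the standard normal law on $\mathbb R^k$. The input $x$ and target $y$ are centered, jointly Gaussian vectors in $\mathbb R^n$. We assume that $\Sigma_{XX}$ and
$$\Sigma=\Sigma_{YX}\Sigma_{XX}^{-1}\Sigma_{XY}$$
are invertible, and write $\lambda_1\ge\dots\ge\lambda_n>0$ for the eigenvalues of $\Sigma$. In auto-association, $y=x$ and $\Sigma=\Sigma_{XX}$. The vector $\xi=\Sigma^{-1/2}\Sigma_{YX}\Sigma_{XX}^{-1}x$ is standard normal and determines $x$, and $\mathbb E[y\mid x]=\Sigma^{1/2}\xi$.

Fix $1\le p\le n$ and $0<\rho<1$, and put $\tau=\sqrt{1-\rho^2}$. An *encoder* is any measurable map $f$ such that the code $s=f(x)$ has law $\gamma_p$. The hidden layer transmits
$$z=\rho s+\tau w,$$
where $w\sim\gamma_p$ is independent noise. The signal-to-noise ratio is $\nu=\rho^2/\tau^2$. A *decoder* is any $g\in L^2(\gamma_p;\mathbb R^n)$. The error, and the error with the encoder optimized, are
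$$E(f,g)=\mathbb E\,|y-g(z)|^2,\qquad \hat E(g)=\inf_f E(f,g).\tag{1}$$
Local minima need not be strict, and refer to the $L^2$ norm $\|\cdot\|$ in both $f$ and $g$. We write $g=\sum_{k\ge0}g_k$ for the orthogonal expansion of $g$ into Hermite components of degree $k$.

Let $K$ be an $n\times p$ matrix with orthonormal columns, whose range is spanned by eigenvectors for $\lambda_1,\dots,\lambda_p$. We call
$$f(x)=K'\xi,\qquad g(z)=\rho\,\Sigma^{1/2}Kz\tag{2}$$
a *principal network*. Averaged over the noise, it computes $\rho^2KK'\Sigma_{YX}\Sigma_{XX}^{-1}x$, which is the map of Baldi and Hornik shrunk by $\rho^2$. Its error is
$$E^*=\operatorname{tr}\Sigma_{YY}-\rho^2(\lambda_1+\dots+\lambda_p).\tag{3}$$

Section 2 states the results and Section 3 discusses learning. The proofs are in the appendices.

## 2. MAIN RESULTS: THE NONLINEAR LANDSCAPE

In the setting just described, the central conclusion is this.

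*If the signal-to-noise ratio is less than one, the local minima of E over all nonlinear encoders and decoders are exactly the principal networks, and they are all global minima.*

We reach it through an operation on decoders. For $0<t<1$ and $u\in\mathbb R^p$, set
$$\tilde g_{t,u}(z)=\mathbb E_w\,g\big(\sqrt{1-t}\,z+\sqrt t\,(\rho u+\tau w)\big),\qquad
g_{t,u}=\frac{\tilde g_{t,u}-\int\tilde g_{t,u}\,d\gamma_p}{\sqrt{1-t}}.\tag{4}$$
This smooths $g$, magnifies it around a point determined by $u$, and centers the output. Linear decoders are left unchanged.

**Fact 1:** Let $a=t\rho^2$, $b=1-t\tau^2$ and $m_k(t)=(b^k-a^k)/(b-a)$. For every decoder $g$, with $u\sim\gamma_p$,
$$\mathbb E_u\,\hat E(g_{t,u})\le\hat E(g)-\sum_{k\ge2}\big(1-m_k(t)\big)\|g_k\|^2.\tag{5}$$
In particular, if $\nu\le1$, then
$$\mathbb E_u\,\hat E(g_{t,u})\le\hat E(g)-t\,\frac{1-\nu}{1+\nu}\sum_{k\ge2}\|g_k\|^2.\tag{6}$$

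**Fact 2:** Let $\nu>0$ be arbitrary. If $(f,g)$ is a local minimum of $E$, or $g$ is a local minimum of $\hat E$, then
$$\sum_{k\ge2}k\,\|g_k\|^2\le(1+\nu)\sum_{k\ge2}\|g_k\|^2.\tag{7}$$

Thus the precision of the hidden units limits the mean degree of any stable nonlinearity. That mean degree is at least 2, which explains the threshold in the next statement.

**Fact 3:** Assume $\nu<1$. The following are equivalent:

(i) $(f,g)$ is a local minimum of $E$;

(ii) $(f,g)$ is a global minimum of $E$;

(iii) $(f,g)$ agrees almost everywhere with a principal network.

If $p=n$ or $\lambda_p>\lambda_{p+1}$, the minimum is therefore unique up to an orthogonal transformation of the hidden layer. At $\nu=1$, principal networks are still global minima.

**Fact 4:** Assume $p<n$, and let $\nu>0$ be arbitrary.

(a) If $k\rho^{2(k-1)}\lambda_{p+1}>\lambda_p$ for some integer $k\ge2$, no principal network is a local minimum of $E$. This happens for every $\nu>1$ when $\lambda_{p+1}/\lambda_p>(1+\nu)/(2\nu)$. It also happens whenever $\lambda_{p+1}/\lambda_p>e/(1+\nu)$.

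(b) If $\lambda_{p+1}/\lambda_p\le1/(1+\nu)$, principal networks are global minima of $E$.

Part (a) shows that the constant 1 in Fact 3 cannot be increased for any $p<n$. Together, the two parts locate within a factor $e$, at every noise level, the eigenvalue ratio at which nonlinearity begins to help.

*Remark:* The proofs also cover randomized encoders, that is, arbitrary joint laws of $(\xi,s)$ with the prescribed marginals, under weak convergence. In this class there are nonlinear critical points at every noise level. To obtain one, minimize $E$ over the joint laws invariant under $s\mapsto-s$. The resulting decoder is even, and it is nonzero because $|s_1|$ can carry information about $\xi$. Symmetrizing an encoder does not change the error of an even decoder. So each half of this network is optimal given the other, and Fact 3 cannot follow from first-order conditions alone.

Some restriction on the code beyond its variance is necessary. Take $y=x\sim\gamma_n$ with $n=2p$, and require only $\mathbb E|s|^2\le p$. By Shannon's source and channel coding theorems (Cover & Thomas, 2006), error $(2\tau+o(1))p$ is attainable as $p\to\infty$. This is below $E^*=(1+\tau^2)p$ at every noise level. With a Gaussian code, by contrast, the threshold does not depend on the dimensions.

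Two variants are proved at the end of Appendix A. The first concerns decoders with finitely many parameters: for $\nu<1$, the local minima of $\hat E$ among polynomials of degree at most $D$, for any $D\ge1$, are the decoders in (2). The second removes the freedom to rotate the hidden layer. If the units have distinct signal-to-noise ratios, all below one, then at every local minimum the $i$th most reliable unit computes a normalized $i$th principal component.

## 3. CONCLUDING REMARKS ON LEARNING

Baldi and Hornik suggested optimizing the two layers in turn. Here the best decoder for a given encoder is a conditional expectation, and the best randomized encoder for a given decoder solves an optimal transport problem. The Remark shows that this alternation can stop at a nonlinear network.

For $\nu<1$, Fact 1 provides a way out. One draws $u$, applies (4), and optimizes the encoder again. The expected decrease of the error is at least a fixed multiple of the squared distance from $g$ to the affine maps. The multiple depends only on $t$ and $\nu$, and the step need not be small. If the decoder has one hidden layer of error-function sigmoids, (4) is just a change of its weights and biases.

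These results concern the population error, with an encoder that is free in function space. They do not exclude local minima caused by a finite sample or a fixed encoder architecture, and they do not prove convergence of back propagation. We also leave open whether non-global local minima exist when $\nu\ge1$. Any that do must satisfy (7).

## APPENDIX A: MATHEMATICAL PROOFS

We use the following standard tools. For $0<r<1$, the operator
$$T_rg(s)=\mathbb E\,g\big(rs+\sqrt{1-r^2}\,w\big)$$
multiplies $g_k$ by $r^k$, so it is self-adjoint and injective. From optimal transport (Villani, 2003) we use gluing of couplings, Kantorovich duality, and Brenier's theorem. The last says that, for a law $\mu$ on $\mathbb R^n$ with finite second moment, exactly one coupling of $\xi\sim\gamma_n$ and $\eta\sim\mu$ maximizes $\mathbb E\,\xi'\eta$, and that it has the form $\eta=\nabla\varphi(\xi)$ with $\varphi$ convex.

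Let $\Pi$ be the set of couplings of $\xi\sim\gamma_n$ and $s\sim\gamma_p$. It is convex, and compact and metrizable under weak convergence. For square integrable $\alpha$ and $\beta$, the map
$$\pi\mapsto\mathbb E_\pi\,\alpha(\xi)'\beta(s)\tag{8}$$
is continuous. Indeed, the marginals are fixed, so approximating $\alpha,\beta$ in $L^2$ by bounded continuous functions approximates (8) uniformly.

The couplings $\pi_f$ induced by encoders are dense in $\Pi$. To see this, cut $\mathbb R^n$ into small cubes $Q$, and map the atomless measure $\gamma_n|_Q$ onto $\pi(Q\times\cdot)$.

The error extends continuously to $\Pi\times L^2$ as
$$E(\pi,g)=\operatorname{tr}\Sigma_{YY}-2\,\mathbb E_\pi\,\xi'\Sigma^{1/2}T_\rho g(s)+\|g\|^2.\tag{9}$$
Put $c^\pi(s)=\mathbb E_\pi[\xi\mid s]$. For fixed $\pi$, (9) is strictly convex in $g$. Its minimizer and minimum value are
$$g=\Sigma^{1/2}T_\rho c^\pi=\mathbb E[y\mid z],\qquad
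\operatorname{tr}\Sigma_{YY}-\sum_{k\ge1}\rho^{2k}\|\Sigma^{1/2}c^\pi_k\|^2.\tag{10}$$
Each term of the series is continuous in $\pi$ by (8), and the series converges uniformly because $\|c^\pi\|^2\le n$. Hence $E$ attains its minimum on $\Pi\times L^2$.

Finally, define $\Gamma(h)=\max_{\pi\in\Pi}\mathbb E_\pi\,\xi'h(s)$. This functional is positively homogeneous, unchanged by adding a constant to $h$, and $\sqrt n$-Lipschitz on $L^2$. By density of the $\pi_f$,
$$\hat E(g)=\operatorname{tr}\Sigma_{YY}-2\,\Gamma(\Sigma^{1/2}T_\rho g)+\|g\|^2.\tag{11}$$

**Lemma 1:** If $(f,g)$ is a local minimum of $E$, or $(\pi,g)$ is a local minimum on $\Pi\times L^2$, then $g$ is a local minimum of $\hat E$.

*Proof.* If $\pi_{f_j}\to\pi_f$, then $\|f_j-f\|^2=2p-2\,\mathbb E\,f'f_j\to0$ by (8). Together with density and the continuity of (9), this shows that a local minimum $(f,g)$ gives a local minimum $(\pi_f,g)$. It is therefore enough to treat a local minimum $(\pi,g)$.

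Since (9) is affine in $\pi$, the coupling $\pi$ is optimal for $g$. We claim that it is the only optimal coupling.

Let $\pi_1$ be any optimal coupling. For small $\epsilon>0$, the pair $((1-\epsilon)\pi+\epsilon\pi_1,g)$ is close to $(\pi,g)$ and has the same error, so it too is a local minimum. Both pairs therefore satisfy the first formula in (10). Injectivity of $T_\rho$ gives
$$c^{\pi_1}=c^\pi\quad\text{for every optimal }\pi_1.\tag{12}$$

Put $h=\Sigma^{1/2}T_\rho g$, and let $\nabla\varphi$ be the Brenier map from $\gamma_n$ to the law of $h(s)$. By gluing and Brenier's theorem, a coupling is optimal exactly when $h(s)=\nabla\varphi(\xi)$ almost surely. Call this common value $\eta$. The conditional laws of $\xi$ given $\eta$, and of $s$ given $\eta$, are the same for all optimal couplings. Let $\pi_0$ be the one under which $\xi$ and $s$ are conditionally independent given $\eta$.

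For indices $i,j$, set
$$\alpha(\xi)=\arctan\xi_i-\mathbb E[\arctan\xi_i\mid\eta],\qquad
\beta(s)=\arctan s_j-\mathbb E[\arctan s_j\mid\eta].$$
Since $|\alpha\beta|<10$, the measure $(1+\alpha\beta/10)\pi_0$ is another optimal coupling. By (12), it gives $\xi_i\beta(s)$ the same mean as $\pi_0$ does. Thus
$$0=\mathbb E_{\pi_0}[\xi_i\alpha\beta^2]
=\mathbb E\big[\operatorname{Cov}(\xi_i,\arctan\xi_i\mid\eta)\,\operatorname{Var}(\arctan s_j\mid\eta)\big].$$
Both factors are nonnegative, and each vanishes only if the corresponding coordinate is conditionally constant. This holds for all $i,j$. So for almost every $\eta$, one of the two conditional laws is a point mass. Such laws have only one coupling, which proves the claim.

Now let $g^{(j)}\to g$, and let $\pi^{(j)}$ be optimal for $g^{(j)}$. Every limit point of $\pi^{(j)}$ is optimal for $g$, so $\pi^{(j)}\to\pi$. For large $j$,
$$\hat E(g^{(j)})=E(\pi^{(j)},g^{(j)})\ge E(\pi,g)=\hat E(g).\qquad\square$$

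The next lemma is proved in Appendix B.

**Lemma 2:** For $h\in L^2(\gamma_p;\mathbb R^n)$, $0<t<1$ and $u\sim\gamma_p$,
$$\mathbb E_u\,\Gamma\big(h(\sqrt{1-t}\,\cdot+\sqrt t\,u)\big)\ge\sqrt{1-t}\;\Gamma(h).\tag{13}$$

**Proof of Fact 1:** Combining the two independent noises gives
$$T_\rho\tilde g_{t,u}(s)=(T_\rho g)\big(\sqrt{1-t}\,s+\sqrt t\,u\big).$$
Lemma 2 and the invariances of $\Gamma$ then yield
$$\mathbb E_u\,\Gamma(\Sigma^{1/2}T_\rho g_{t,u})\ge\Gamma(\Sigma^{1/2}T_\rho g).\tag{14}$$

To compute the last term of (11), observe that
$$\tilde g_{t,u}(z)=(T_{\sqrt b}\,g)\Big(\frac{\sqrt{1-t}\,z+\sqrt a\,u}{\sqrt b}\Big),\qquad
\int\tilde g_{t,u}\,d\gamma_p=(T_{\sqrt a}\,g)(u).$$
Since $b-a=1-t$, the argument in the first formula is standard normal when $z$ and $u$ are independent and standard normal. Consequently
$$\mathbb E_u\|g_{t,u}\|^2=\frac{\|T_{\sqrt b}\,g\|^2-\|T_{\sqrt a}\,g\|^2}{b-a}=\sum_{k\ge1}m_k(t)\|g_k\|^2.\tag{15}$$
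As $m_1=1$, equations (11), (14) and (15) give (5).

If $\nu\le1$, then $a+b=1-t(1-\nu)/(1+\nu)\le1$. For $k\ge2$,
$$m_k(t)=\sum_{j=0}^{k-1}a^jb^{k-1-j}\le(a+b)^{k-1}\le a+b,$$
and (6) follows. $\square$

**Proof of Fact 2:** By Lemma 1, we may assume that $g$ is a local minimum of $\hat E$. Let $\pi$ be optimal for $g$. Since $E(\pi,\cdot)\ge\hat E$, with equality at $g$, the decoder $g$ also minimizes $E(\pi,\cdot)$ locally, and so it is given by (10). Therefore $g_0=0$ and $\sum k^2\|g_k\|^2<\infty$. Moreover $g\in L^4$, being a conditional expectation of a Gaussian vector.

We first check that $g_{t,u}\to g$ in $L^2$ as $t\to0$, uniformly for $|u|\le t^{-1/4}$. For such $u$, the argument of $g$ in (4) has law $N(\sqrt t\rho u,bI)$. The density of this law with respect to $\gamma_p$ is bounded in $L^2(\gamma_p)$, uniformly for small $t$. By the Jensen and Cauchy–Schwarz inequalities, the operators $g\mapsto\tilde g_{t,u}$ are uniformly bounded from $L^4$ to $L^2$. On each bounded Lipschitz function they converge to the identity, uniformly in these $u$. Such functions are dense in $L^4$, and $g_0=0$, so the assertion follows.

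Local minimality and $\hat E\ge0$ now give, for small $t$,
$$\mathbb E_u\,\hat E(g_{t,u})\ge\hat E(g)\,\mathbb P\big(|u|\le t^{-1/4}\big)=\hat E(g)-o(t).$$
Comparing with (5),
$$\sum_{k\ge2}\frac{1-m_k(t)}t\,\|g_k\|^2\le o(1).$$
For $k\ge2$, the polynomial $m_k=\sum_ja^jb^{k-1-j}$ equals 1 at $t=0$. Its derivative there is $\rho^2-(k-1)\tau^2=1-k\tau^2$, and its derivative on $[0,1]$ is bounded in absolute value by $k^2$. Dominated convergence gives
$$\sum_{k\ge2}(k\tau^2-1)\|g_k\|^2\le0.$$
Since $1/\tau^2=1+\nu$, this is (7). $\square$

**Proof of Fact 3:** Let $\nu<1$, and let $g$ be a local minimum of $\hat E$. We have seen that $g_0=0$, and (7) forces $g_k=0$ for $k\ge2$. So $g(z)=Az$ for some matrix $A$.

For every coupling, $\mathbb E_\pi\,\xi s'$ has operator norm at most one. By the singular value decomposition of $\Sigma^{1/2}A$, some encoder $s=K'\xi$ with $K'K=I_p$ is therefore optimal for $g$. It follows that $(K,A)$ is a local minimum of the error among linear networks, which is
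$$\operatorname{tr}\Sigma_{YY}-\rho^2\operatorname{tr}(\Sigma KK')+\|A-\rho\Sigma^{1/2}K\|_F^2.$$
Thus $A=\rho\Sigma^{1/2}K$, and $K$ locally maximizes $\operatorname{tr}(\Sigma KK')$.

The rotation argument of Baldi and Hornik (1989) now applies. Stationarity under rotations of $\mathbb R^n$ says that $KK'$ commutes with $\Sigma$, so the two have a common eigenbasis. Suppose a basis vector in the range of $K$ had a smaller $\Sigma$-eigenvalue than one orthogonal to that range. A small rotation in their plane would then increase the trace. Hence $K$ is as in (2), and $\hat E(g)=E^*$.

The encoder is determined as well. With $S=K'\Sigma K$, we have $\Sigma^{1/2}A=\rho KS$, and for every coupling
$$\mathbb E_\pi\,\xi'KSs=\operatorname{tr}S-\tfrac12\,\mathbb E_\pi|S^{1/2}(K'\xi-s)|^2.$$
So $s=K'\xi$ is the only optimal coupling. At a local minimum of $E$ the coupling is optimal, as shown in Lemma 1. This proves that (i) implies (iii).

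A global minimum on $\Pi\times L^2$ exists, and its decoder minimizes $\hat E$. By the above, its error is $E^*$. Thus (iii) implies (ii), and clearly (ii) implies (i).

Finally, (10) now shows that
$$\sum_{k\ge1}\rho^{2k}\|\Sigma^{1/2}c_k^\pi\|^2\le\rho^2(\lambda_1+\dots+\lambda_p)$$
for all $\pi$ and all $\rho^2<1/2$. Letting $\rho^2\uparrow1/2$ proves the assertion for $\nu=1$. $\square$

**Proof of Fact 4:** After orthogonal changes of coordinates, $\Sigma$ is diagonal and the given principal network has $s_i=\xi_i$ for $i\le p$.

(a) Let $H_k$ be the normalized Hermite polynomial in one variable. Take a smooth, compactly supported function $\chi$ on $\mathbb R$, with derivative $\dot\chi$, and consider the planar vector field
$$V(v,r)=\big(r\chi(v),\ \dot\chi(v)-v\chi(v)\big).$$
It satisfies $\operatorname{div}V=(v,r)\cdot V$ and grows at most linearly. Its flow $\phi_\epsilon$ therefore exists for all times and preserves $\gamma_2$.

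Change the last hidden unit by setting $(s_p,r)=\phi_{-\epsilon}(\xi_p,\xi_{p+1})$. The code is still standard normal, and $r$ is a standard normal variable independent of it. By dominated convergence, with remainders in $L^2$,
$$\xi_p=s_p+\epsilon r\chi(s_p)+o(\epsilon),\qquad
\xi_{p+1}=r+\epsilon\big(\dot\chi(s_p)-s_p\chi(s_p)\big)+o(\epsilon).$$
Gaussian integration by parts gives $\mathbb E\,\xi_{p+1}H_k(s_p)=-\epsilon\kappa+o(\epsilon)$, where $\kappa=\sqrt k\int\chi H_{k-1}\,d\gamma_1$.

Keep the decoder, except that output $p+1$ becomes $-\epsilon\kappa\rho^k\sqrt{\lambda_{p+1}}\,H_k(z_p)$. The error in output $p$ increases by $\lambda_p\rho^2\,\mathbb E(\xi_p-s_p)^2$. The error in output $p+1$ decreases by $\lambda_{p+1}\rho^{2k}\kappa^2\epsilon^2+o(\epsilon^2)$. The total change is
$$\epsilon^2\big(\lambda_p\rho^2\|\chi\|^2-\lambda_{p+1}\rho^{2k}\kappa^2\big)+o(\epsilon^2).$$
As $\chi\to H_{k-1}$ in $L^2$, the bracket tends to $\lambda_p\rho^2-k\lambda_{p+1}\rho^{2k}<0$. Fixing a suitable $\chi$ and letting $\epsilon\to0$ gives arbitrarily close networks with smaller error.

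The first special case is $k=2$. In the second, the hypothesis forces $\tau^2<1/e$. Take $k=\lfloor1/\tau^2\rfloor\ge2$. The function $\delta\mapsto k\delta(1-\delta)^{k-1}$ increases on $[1/(k+1),1/k]$, so
$$k\tau^2\rho^{2(k-1)}\ge\Big(\frac k{k+1}\Big)^k\ge\frac1e,$$
which gives the required inequality.

(b) For any coupling, let $v_i$ be the variance of $\mathbb E[\xi_i\mid z]$. The least error is $\operatorname{tr}\Sigma_{YY}-\sum_i\lambda_iv_i$. Each coordinate of $c^\pi$ has mean zero and norm at most one, so $v_i\le\rho^2$.

The Gaussian rate-distortion bound and the data processing inequality (Cover & Thomas, 2006) give, for the mutual information $\mathcal I$,
$$-\tfrac12\sum_i\log(1-v_i)\le\mathcal I(\xi;z)\le\mathcal I(s;z)=-\tfrac p2\log\tau^2.$$
Hence
$$\sum_{i>p}v_i\le\sum_{i\le p}\log\frac{1-v_i}{\tau^2}\le\frac1{\tau^2}\sum_{i\le p}(\rho^2-v_i).$$
If $\lambda_{p+1}\le\tau^2\lambda_p$, it follows that $\sum_{i>p}\lambda_iv_i\le\sum_{i\le p}\lambda_i(\rho^2-v_i)$. This says that $E\ge E^*$. $\square$

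**The two variants.** Polynomials of degree at most $D$ are preserved by (4), lie in $L^4$, and have finite Hermite expansions. A local minimum of $\hat E$ among them has $g_0=0$ by (11). The remaining steps in the proofs of Facts 2 and 3 apply unchanged.

For unequal noise levels, replace $\rho$ by $R=\operatorname{diag}(\rho_i)$, where $1/2>\rho_1^2>\dots>\rho_p^2>0$, and replace $\tau$ accordingly. Lemma 1 and (14) are unaffected. In (15), the multiplier of the Hermite component with multi-index $(k_1,\dots,k_p)$ becomes
$$\frac{\prod_i(1-t\tau_i^2)^{k_i}-\prod_i(t\rho_i^2)^{k_i}}{1-t}.$$
It equals 1 in degree one. In higher degrees, its derivative at $t=0$ is $1-\sum_ik_i\tau_i^2<0$. So local minima again have linear decoders, now with $A=\Sigma^{1/2}KR$ and with $K$ locally maximizing $\operatorname{tr}(\Sigma KR^2K')$. The rotation argument shows that $KR^2K'$ and $\Sigma$ commute and have similarly ordered eigenvalues. The $i$th column of $K$ is thus an eigenvector for $\lambda_i$, and $s=K'\xi$ as before.

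## APPENDIX B: THE TRANSPORT INEQUALITY

We derive Lemma 2 from the concavity of a transport value in a covariance matrix, and we claim no novelty for this tool. Concavity in a Gram matrix, and a first-moment bound obtained from its tangent plane, appear in recent work on the multi-bubble problem (arXiv:2612.10723; arXiv:2612.13811). Chen, Ho, and Issa (2026, Proposition 5.5) prove concavity in the covariance for transitive spin systems. Step 1 below is an instance of the matrix-valued Prékopa theorem of Raufi (2013), proved by the method of Cordero-Erausquin (2018). Step 3 follows the semigroup approach of Bakry and Ledoux (1996). The use of translations to test the stability of Gaussian partitions is central to Milman and Neeman (2022).

A *label* is a random vector $Y$ with values in $\{0,e_1,\dots,e_d\}\subset\mathbb R^d$. Its law is determined by its mean $m$, which lies in the simplex $\Delta$ with these vertices. For positive semidefinite $C$, let $F(C,m)$ be the maximum of $\mathbb E\,X'Y$ over couplings of $X\sim N(0,C)$ with a label of mean $m$. By gluing and Cauchy–Schwarz, $F$ is jointly continuous. Also $F(\beta^2C,m)=\beta F(C,m)$ for $\beta>0$. Kantorovich duality reads
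$$F(C,m)=\inf_{v\in\mathbb R^d}\big\{\mathbb E\max(0,X_1+v_1,\dots,X_d+v_d)-m'v\big\}.$$

We smooth the maximum by setting
$$\ell(v)=\log\Big(1+\sum_ie^{v_i}\Big),\qquad q=\nabla\ell,\qquad G=\nabla^2\ell=\operatorname{diag}(q)-qq'.$$
The matrix $G$ is positive definite. For positive definite $C$ and $m$ in the interior of $\Delta$, define
$$\Phi(C,m)=\min_v\{\mathbb E\,\ell(v+X)-m'v\}.$$
Then
$$F\le\Phi\le F+\log(d+1).\tag{16}$$
The function being minimized is coercive and has positive definite Hessian. Its minimizer $v_*$ therefore depends smoothly on $(C,m)$, and $\mathbb E\,q(v_*+X)=m$. With $M=\mathbb E\,G(v_*+X)$, the heat equation and implicit differentiation give
$$\nabla_C\Phi=\tfrac12M,\qquad\nabla_m^2\Phi=-M^{-1}.\tag{17}$$

**Step 1: $\Phi$ is concave in $C$.** For a symmetric matrix $B$, let $D_B=\sum B_{jk}\partial_j\partial_k$, and let $\theta_B$ be the vector with entries $B_{ii}-2(Bq)_i$.

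The derivatives of $\ell$ are the cumulants of a label $Y$ of mean $q$. On labels, the quadratic $Z=(Y-q)'B(Y-q)$ equals $\theta_B'Y$ plus a constant. The formulas for third and fourth cumulants therefore give
$$\nabla D_B\ell=\operatorname{Cov}(Y,Z)=G\theta_B,\qquad
D_B^2\ell=\theta_B'G\theta_B-2\operatorname{tr}(BGBG).\tag{18}$$

In the rest of this step, functions under $\mathbb E$ are evaluated at $v_*+X$. Give maps $\mathbb R^d\to\mathbb R^d$ the inner product $\langle\phi,\psi\rangle_G=\mathbb E\,\phi'G\psi$. Differentiating the minimum twice and using (18),
$$\begin{aligned}
4\,\frac{d^2}{d\epsilon^2}\Phi(C+\epsilon B,m)\Big|_{\epsilon=0}
&=\mathbb E\,D_B^2\ell-(\mathbb E\,G\theta_B)'M^{-1}(\mathbb E\,G\theta_B)\\
&=\min_{c\in\mathbb R^d}\|\theta_B-c\|_G^2-2\,\mathbb E\operatorname{tr}(BGBG).
\end{aligned}\tag{19}$$
We must show that this is nonpositive.

Let $\omega$ be the density of $v_*+X$, and put
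$$\Theta_j=G^{-1}\partial_jG+(\partial_j\log\omega)I,\qquad
\mathcal L\phi=\sum_j\big(\partial_j^2\phi+\Theta_j\partial_j\phi\big).$$
For smooth, compactly supported $\phi$, we have $\langle\mathcal L\phi,\psi\rangle_G=-\sum_j\langle\partial_j\phi,\partial_j\psi\rangle_G$. Applying this twice,
$$\|\mathcal L\phi\|_G^2=\sum_{j,k}\|\partial_j\partial_k\phi\|_G^2-\sum_{j,k}\langle(\partial_k\Theta_j)\partial_j\phi,\partial_k\phi\rangle_G.\tag{20}$$

Since $\log\omega$ is concave, its contribution to the last sum is nonpositive. To find the contribution of $G$, fix a point, write $\phi_j=\partial_j\phi$, and let $U$ be the symmetric part of the Jacobian of $\phi$ at that point. The derivative tensors of $\ell$ are fully symmetric, so (18) gives
$$\sum_{j,k}\phi_k'\big(\partial_j\partial_kG-\partial_kG\,G^{-1}\partial_jG\big)\phi_j
=D_U^2\ell-\theta_U'G\theta_U=-2\operatorname{tr}(UGUG).$$
Thus (20) implies $\|\mathcal L\phi\|_G^2\ge2\,\mathbb E\operatorname{tr}(UGUG)$. Since $\partial_j\theta_B=-2BGe_j$, Cauchy–Schwarz yields
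$$\langle\theta_B,\mathcal L\phi\rangle_G=2\,\mathbb E\operatorname{tr}(GBGU)
\le\big(2\,\mathbb E\operatorname{tr}(BGBG)\big)^{1/2}\,\|\mathcal L\phi\|_G.\tag{21}$$

The functions $\mathcal L\phi$ are dense in the orthogonal complement of the constants (Cordero-Erausquin, 2018, Fact 9). Indeed, a function $\psi$ orthogonal to all of them solves $\mathcal L\psi=0$, and is smooth by elliptic regularity. Testing against $\zeta^2\psi$, for a scalar cutoff $\zeta$, gives
$$\sum_j\|\zeta\,\partial_j\psi\|_G^2\le4\sup|\nabla\zeta|^2\,\|\psi\|_G^2.$$
Letting $\zeta\to1$ with $\sup|\nabla\zeta|\to0$ shows that $\psi$ is constant. Hence (21) bounds the distance from $\theta_B$ to the constants, and (19) is nonpositive.

**Step 2: a first-moment bound.** Let a label $Y$ of mean $m$ be coupled in any way with $s\sim\gamma_p$, and put $J=\mathbb E\,Ys'$. We claim that
$$\operatorname{tr}(J'M^{-1}J)\le\Psi(C,m):=\Phi(C,m)+\log(d+1).\tag{22}$$

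For any $d\times p$ matrix $N$, the definition of $F$, together with (16), (17) and Step 1, gives
$$\operatorname{tr}(N'J)=\mathbb E\,(Ns)'Y\le F(NN',m)\le\Phi(C,m)+\tfrac12\operatorname{tr}\big(M(NN'-C)\big).$$
For singular $NN'$, the last inequality follows by continuity of $F$. Taking $N=M^{-1}J$ yields
$$\operatorname{tr}(J'M^{-1}J)\le2\Phi-\operatorname{tr}(MC).$$

Now $\ell(v)-v'q(v)$ is the entropy of a label, so it is at most $\log(d+1)$. Using $\mathbb E\,q(v_*+X)=m$ and Gaussian integration by parts,
$$\Phi\le\mathbb E\,X'q(v_*+X)+\log(d+1)=\operatorname{tr}(MC)+\log(d+1).$$
The last two displays prove (22).

**Step 3: integration along the semigroup.** Let $\mu$ be a measurable map from $\mathbb R^p$ to a compact convex subset of the interior of $\Delta$, and let $\bar\mu=\int\mu\,d\gamma_p$. For $r>0$, set
$$\sigma_r=\sqrt{1-e^{-2r}},\qquad
\mu_r(u)=\mathbb E_s\,\mu(e^{-r}u+\sigma_rs),\qquad
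\Lambda(r)=\mathbb E_u\,\Psi(C,\mu_r(u)).$$
The function $\mu_r$ takes values in the same compact set, has bounded spatial derivatives, and solves $\partial_r\mu_r=\sum_j(\partial_j^2-u_j\partial_j)\mu_r$. Its Jacobian is
$$D\mu_r(u)=\frac{e^{-r}}{\sigma_r}\,\mathbb E_s\big[\mu(e^{-r}u+\sigma_rs)\,s'\big].$$
The expectation here is a matrix $J$ as in Step 2, for a label whose conditional mean given $s$ is $\mu(e^{-r}u+\sigma_rs)$.

Integration by parts, (17) and (22) give, with $M$ evaluated at $(C,\mu_r(u))$,
$$\frac{d\Lambda}{dr}=\mathbb E_u\operatorname{tr}\big((D\mu_r)'M^{-1}D\mu_r\big)
\le\frac{e^{-2r}}{\sigma_r^2}\,\Lambda=\frac{d\log\sigma_r}{dr}\,\Lambda.$$
So $\Lambda(r)/\sigma_r$ is nonincreasing. Its limit at infinity is $\Psi(C,\bar\mu)$, and therefore $\Lambda(r)\ge\sigma_r\Psi(C,\bar\mu)$. Replace $C$ by $\beta^2C$, divide by $\beta$, and let $\beta\to\infty$. By (16),
$$\mathbb E_u\,F(C,\mu_r(u))\ge\sigma_r\,F(C,\bar\mu).\tag{23}$$
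Since $F$ is uniformly continuous on compact sets, (23) extends to all positive semidefinite $C$. It also extends to all measurable $\mu:\mathbb R^p\to\Delta$, by shrinking $\mu$ slightly toward an interior point.

**Proof of Lemma 2:** Both sides of (13) are Lipschitz in $h\in L^2$, because $\sqrt{1-t}\,s+\sqrt t\,u$ is standard normal. We may therefore assume that $h$ takes finitely many values $a_0,\dots,a_d$.

Let $\mu(s)=e_i$ where $h(s)=a_i$, with $e_0=0$. Let $C$ be the Gram matrix of the vectors $a_i-a_0$, and choose $r$ with $e^{-2r}=t$. Every coupling of the Gaussian vector $(\xi'(a_i-a_0))_{i=1}^d$ with the label lifts, by gluing, to a coupling of $\xi$ with $s$. Hence
$$\Gamma(h)=F(C,\bar\mu),\qquad
\Gamma\big(h(\sqrt{1-t}\,\cdot+\sqrt t\,u)\big)=F(C,\mu_r(u)).$$
Since $\sigma_r=\sqrt{1-t}$, inequality (13) is (23). $\square$
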